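\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathtools,fullpage}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{atheorem}{Theorem}
\renewcommand{\theatheorem}{\Alph{atheorem}}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\set}[1]{\{#1\}}
\newcommand{\bcube}{\{\pm1\}^{\cX}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\LR}{LR}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\sign}{sign}

\title{List replicability of extremal concept classes,\\ one point at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
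The list replicability number of a concept class is the smallest number of outputs to which an accurate learner can be confined. Blondal, Hatami, Hatami, Lalov, and Tretiak proved that, for a finite extremal class other than the binary cube, this number is the VC dimension plus one. Equivalently, the simplicial covering dimension of the class equals its VC dimension. Their upper bound retracts the space of realizable distributions onto a contractible cubical complex.

We give a short elementary proof of the full theorem, including its version for proper learning. The cover behind the upper bound is built one domain point at a time, using only distances to closed sets.
\end{abstract}

\tableofcontents

\section{Introduction}

A learner is list replicable if, for each data distribution, its output almost always falls in a short list of accurate hypotheses~\cite{CMY23,DPVV23}. Over a finite domain, finding the shortest possible list is a covering problem. One must cover the space of realizable distributions by open sets with little overlap, so that a single hypothesis is accurate throughout each set~\cite{CMY23,CCMY24}.

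Blondal, Hatami, Hatami, Lalov, and Tretiak~\cite{BHHLT26a} expressed this problem through the \emph{simplicial covering dimension} $\SC$, and solved it for extremal classes. Their main theorem says that an extremal class $\cE\neq\bcube$ satisfies
\[
\SC(\cE)=\VC(\cE)\qquad\text{and}\qquad\LR(\cE)=\VC(\cE)+1,
\]
where $\LR$ is the list replicability number. The theorem has since been applied in~\cite{BHHLT26b,Zha26}, and Zhang~\cite{Zha26} has also developed general homological criteria for bounding $\LR$.

The hard part of the theorem is the upper bound. We derive it directly from the definition of an extremal class. Apart from basic facts about compact metric spaces, the only result that we quote is Lebesgue's covering theorem, which is needed for the lower bound alone.

\subsection{Preliminaries and definitions}

Throughout, the domain is $\cX=\set{1,\dots,n}$ with $n\ge1$, and $\cC\subseteq\cH\subseteq\bcube$ are nonempty classes.

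\paragraph{Extremal classes.}
A class \emph{shatters} $S\subseteq\cX$ if all $2^{|S|}$ sign patterns on $S$ occur among its members. The largest size of a set shattered by $\cC$ is $\VC(\cC)$. An \emph{$S$-cube} consists of the $2^{|S|}$ functions in $\bcube$ that agree with a fixed labeling of $\cX\setminus S$. A class is \emph{extremal} if it contains an $S$-cube for every set $S$ that it shatters.

\paragraph{List replicability.}
An \emph{example} is a pair $(x,b)\in\cX\times\set{\pm1}$. A distribution on examples is \emph{realizable} by $\cC$ if it is supported on the graph of some $c\in\cC$. We record it as a vector $\mu\in\R^\cX$, where $\mu(x)$ is the mass of $(x,+1)$ minus the mass of $(x,-1)$. The realizable distributions then form the compact set
\[
\Delta_\cC\coloneqq\set{\mu\in\R^\cX:\ \|\mu\|_1=1,\text{ and some }c\in\cC\text{ has }c(x)\mu(x)\ge0\text{ for all }x}.
\]
We give $\Delta_\cC$ the $\ell_1$ metric, and take open sets and balls relative to $\Delta_\cC$. The probability that $h\in\bcube$ mislabels a random example is
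\[
\loss_\mu(h)\coloneqq\sum_{x\in\cX}\max\set{0,-h(x)\mu(x)}.
\]

\begin{definition}[List replicability number]
$\LR_\cH(\cC)$ is the least $L$ such that, for all $\epsilon,\delta>0$, some sample size $m$ and some possibly randomized learning rule have the following property. Each $\mu\in\Delta_\cC$ has a list of at most $L$ hypotheses $h\in\cH$, all with $\loss_\mu(h)\le\epsilon$, such that on $m$ independent examples from $\mu$ the rule outputs a member of the list with probability at least $1-\delta$.
\end{definition}

\paragraph{Simplicial covering dimension.}
A finite cover $\set{A_i}$ has \emph{order} at most $k$ if no point lies in $A_i$ for more than $k+1$ indices $i$. A \emph{shrinkage} of it is a cover $\set{V_i}$ with $V_i\subseteq A_i$ for all $i$. Call a finite open cover of $\Delta_\cC$ \emph{admissible} if, for every $h\in\cH$, one of its members contains the zero-loss set $\set{\mu\in\Delta_\cC:\loss_\mu(h)=0}$.

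\begin{definition}[Simplicial covering dimension~\cite{BHHLT26a}]
$\SC_\cH(\cC)$ is the least $k$ such that every admissible cover of $\Delta_\cC$ has an open shrinkage of order at most $k$.
\end{definition}

The subscript is dropped from $\SC_\cH$ and $\LR_\cH$ when $\cH=\bcube$.

\begin{theorem}[{Lebesgue covering theorem~\cite[Theorem IV 2]{HW41}}]\label{thm:lebesgue}
If no member of a finite open cover of $[-1,1]^d$ meets two opposite facets, then some point lies in at least $d+1$ members.
\end{theorem}

The cited statement concerns closed covers. It implies this one because a finite open cover of a compact metric space has a closed shrinkage.

\subsection{Main contributions}

Our contribution is a new proof of the following theorem. It is the main theorem of~\cite{BHHLT26a} in its general form (Theorem~B, Theorem~5.4, and Corollary~5.5 there).

\begin{atheorem}[Blondal, Hatami, Hatami, Lalov, and Tretiak]\label{thm:main}
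Let $\cE$ be a nonempty extremal class, and let $\cE\subseteq\cH\subseteq\bcube$. Then
\[
\SC_\cH(\cE)=\LR_\cH(\cE)-1=
\begin{cases}
\VC(\cE)-1&\text{if }\cE=\bcube,\\
\VC(\cE)&\text{otherwise.}
\end{cases}
\]
\end{atheorem}

\begin{proof}[Proof overview]
Call a set of examples \emph{safe} if every way of choosing from it at most one label per point agrees with some concept of $\cE$. A safe set may give a point both labels. However, the points where it does so form a shattered set, so there are at most $\VC(\cE)$ of them. Extremality implies that a safe set can be given a label at any further point and remain safe.

To each distribution $\mu$ we attach a safe set, consisting at first of its heavy examples. We then visit the points $x\in\cX$ in turn. The distributions at which we may add $(x,+1)$ form an open set, as do those at which we may add $(x,-1)$, and these two sets cover $\Delta_\cE$. A continuous function $f_x$ switches from one label to the other inside their overlap, where both labels may be added. Finally, we round all the numbers $f_x(\mu)$ at a common threshold. As the threshold moves, only the doubly labeled points change sign, each at most once. Hence at most $\VC(\cE)+1$ concepts appear.
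\end{proof}

\paragraph{Comparison with the earlier proof.}
The upper bound in~\cite{BHHLT26a} starts from the theorem that the cubical complexes of $\cE$ and of all its nonempty restrictions are contractible~\cite{CCMW22}. Following ideas of Chornomaz, Moran, and Waknine~\cite{CMW25}, it embeds the barycentric subdivision of the cubical complex in that of $\Delta_\cE$. It then builds a retraction by an induction over cones on links, with a metric estimate at each step, and pulls back a cover supplied by dimension theory. The argument in Section~\ref{sec:upper} replaces all of these steps, including the contractibility theorem.

\paragraph{Earlier ideas used here.}
The lower bound is the argument of~\cite[Lemma~5.2]{BHHLT26a}, written in coordinates. The translation between learners and covers in Lemma~\ref{lem:dictionary} is due to~\cite{CMY23,CCMY24} and~\cite[Theorem~4.1]{BHHLT26a}. Lemmas~\ref{lem:restriction} and~\ref{lem:extension} restate standard properties of extremal classes~\cite{Law83,BCDK06}. We prove all of these for completeness.

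Our induction is modeled on the textbook proofs of the shrinking and swelling lemmas for finite covers~\cite{Eng78}. Rounding at a common threshold is Freudenthal's triangulation of the cube~\cite{Fre42}. Related devices in list replicability are the quantile coupling of~\cite{BHHLT26b} and Zhang's conversion of maps into a skeleton of the cube to covers~\cite{Zha26}. To our knowledge, the new ingredient is the construction of the functions $f_x$ from safe sets.

\subsection{Concluding remarks}

The extension property of safe sets characterizes extremal classes. Indeed, if $S$ is shattered, then $S\times\set{\pm1}$ is safe, and extending it to every point outside $S$ exhibits an $S$-cube. Thus the induction cannot be run unchanged on other classes.

Our proof obtains the sample size by compactness, and leaves the following question unanswered.

\begin{question}
Can every extremal class $\cE$ on $n$ points be learned with list size $\VC(\cE)+1$ from a number of examples polynomial in $n$, $1/\epsilon$, and $\log(1/\delta)$?
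\end{question}

\subsection{Paper organization}

Section~\ref{sec:toolkit} reduces both parameters to one covering problem. Section~\ref{sec:main} solves that problem for extremal classes and deduces Theorem~\ref{thm:main}.

\section{Covering toolkit}\label{sec:toolkit}

An \emph{$\epsilon$-accurate cover} of $\Delta_\cC$ is an open cover $\set{U_h}_{h\in\cH}$ such that $\loss_\mu(h)<\epsilon$ whenever $\mu\in U_h$. Its members may be empty.

\begin{lemma}[\cite{CMY23,CCMY24,BHHLT26a}]\label{lem:dictionary}
For every integer $k\ge0$, the following are equivalent:
\begin{enumerate}
\item[(i)] for every $\epsilon>0$, there is an $\epsilon$-accurate cover $\set{U_h}_{h\in\cH}$ of $\Delta_\cC$ of order at most $k$;
\item[(ii)] $\SC_\cH(\cC)\le k$;
\item[(iii)] $\LR_\cH(\cC)\le k+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(ii)$\Rightarrow$(i). The sets $\set{\mu:\loss_\mu(h)<\epsilon}$, for $h\in\cH$, form an admissible cover. All its open shrinkages are $\epsilon$-accurate.

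(i)$\Rightarrow$(ii). Let $\set{A_i}$ be admissible, and let $A_{i(h)}$ contain the zero-loss set of $h$. The loss of $h$ is continuous and positive on the compact set $\Delta_\cC\setminus A_{i(h)}$. Since $\cH$ is finite, there is thus an $\epsilon>0$ such that, for every $h$, $\loss_\mu(h)<\epsilon$ implies $\mu\in A_{i(h)}$. Take the cover given by (i) for this $\epsilon$. The sets $V_i\coloneqq\bigcup_{h:\,i(h)=i}U_h$ form an open shrinkage of $\set{A_i}$ of order at most $k$.

(i)$\Rightarrow$(iii). Fix $\epsilon,\delta>0$ and take the cover given by (i). By Lebesgue's number lemma, there is an $r>0$ such that every open ball of radius $r$ lies in some $U_h$. The learner computes the empirical distribution $\hat\mu\in\Delta_\cC$ of its $m$ examples, and outputs an $h$ for which $U_h$ contains the $r$-ball around $\hat\mu$. We have $\mathbb{E}\|\hat\mu-\mu\|_1\le n/\sqrt m$. So if $m\ge(n/(r\delta))^2$, that ball contains $\mu$ with probability at least $1-\delta$. In this event the output belongs to $\set{h:\mu\in U_h}$, a list of at most $k+1$ hypotheses of loss less than $\epsilon$.

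(iii)$\Rightarrow$(i). Take a learner with list size $k+1$, accuracy $\epsilon/2$, and $\delta=1/(k+3)$. The probability $p_h(\mu)$ that it outputs $h$ is a polynomial in the masses of the examples, so the sets
\[
U_h\coloneqq\set{\mu\in\Delta_\cC:\ p_h(\mu)>1/(k+2)}
\]
are open. No $\mu$ lies in $k+2$ of them. They cover $\Delta_\cC$, since some $h$ in the list of $\mu$ has
\[
p_h(\mu)\ge\frac{1-\delta}{k+1}=\frac{k+2}{(k+1)(k+3)}>\frac1{k+2}.
\]
Finally, $\mu\in U_h$ gives $p_h(\mu)>\delta$. Hence $h$ is in the list of $\mu$, and $\loss_\mu(h)<\epsilon$.
\end{proof}

\section{Theorem A: Accurate covers for extremal classes}\label{sec:main}

Fix a nonempty extremal class $\cE$, and let $d$ be the largest size of a shattered \emph{proper} subset of $\cX$. Only the binary cube shatters $\cX$ itself, so $d$ is the right-hand side in Theorem~\ref{thm:main}. This lets us treat its two cases together.

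\subsection{Lower bound for the order of an accurate cover}

\begin{lemma}\label{lem:lower}
Every $(1/n)$-accurate cover $\set{U_h}_{h\in\cH}$ of $\Delta_\cE$ has order at least $d$.
\end{lemma}

\begin{proof}
Choose a shattered set $S\neq\cX$ of size $d$ and an $S$-cube in $\cE$, with labeling $a$ outside $S$. For $y\in[-1,1]^S$, the vector $(y,a)\in\R^\cX$ has $\ell_1$ norm between $1$ and $n$. Hence $y\mapsto\mu_y\coloneqq(y,a)/\|(y,a)\|_1$ is continuous, and each $\mu_y$ is realized by a member of the cube. If $y(x)=-h(x)$ for some $x\in S$, then $\loss_{\mu_y}(h)\ge1/n$. So the open set $\set{y:\mu_y\in U_h}$ misses one facet from each opposite pair. These sets cover $[-1,1]^S$, and Theorem~\ref{thm:lebesgue} applies.
\end{proof}

\subsection{Upper bound for the order of an accurate cover}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $\epsilon>0$, there is an $\epsilon$-accurate cover $\set{U_c}_{c\in\cE}$ of $\Delta_\cE$ of order at most $d$.
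\end{theorem}

This is all that remains to be shown.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:upper}, with $U_h=\varnothing$ for $h\in\cH\setminus\cE$, condition~(i) of Lemma~\ref{lem:dictionary} holds for $k=d$. By Lemma~\ref{lem:lower}, it fails for $k<d$. Therefore $\SC_\cH(\cE)=d$ and $\LR_\cH(\cE)=d+1$.
\end{proof}

\subsubsection{Toolkit}

\begin{lemma}[Restriction]\label{lem:restriction}
If $\cC$ is extremal, then so is $\cC'\coloneqq\set{c\in\cC:c(x)=b}$, for every example $(x,b)$.
\end{lemma}

\begin{proof}
Suppose that $\cC'$ shatters $S$. Then $x\notin S$, and $\cC$ contains an $S$-cube $Q$. If the members of $Q$ have label $b$ at $x$, then $Q\subseteq\cC'$. Otherwise $Q\cup\cC'$ shatters $S\cup\set{x}$. In that case $\cC$ contains an $(S\cup\set{x})$-cube, and one half of it is an $S$-cube in $\cC'$.
\end{proof}

A \emph{partial concept} is a set of examples with at most one label for each point. It is \emph{realizable} if it lies in the graph of some $c\in\cE$.

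\begin{definition}[Safe sets]
A set $T\subseteq\cX\times\set{\pm1}$ is \emph{safe} if every partial concept contained in $T$ is realizable. We write $D(T)$ for the set of points that have both labels in $T$.
\end{definition}

Subsets of safe sets are safe, and $\cE$ shatters $D(T)$ whenever $T$ is safe.

\begin{lemma}[Extension]\label{lem:extension}
If $T$ is safe and $x\in\cX$, then $T\cup\set{(x,b)}$ is safe for some $b\in\set{\pm1}$.
\end{lemma}

\begin{proof}
Put $D\coloneqq D(T)$. We may assume that $x\notin D$. Let $\cE'$ consist of the concepts of $\cE$ that agree with all examples of $T$ at points outside $D$. This class shatters $D$ because $T$ is safe, and it is extremal by repeated use of Lemma~\ref{lem:restriction}. So it contains a $D$-cube $Q$. Let $b$ be the common label of the members of $Q$ at $x$. Then every partial concept in $T\cup\set{(x,b)}$ is realized by a member of $Q$.
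\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:upper}}

We may assume that $\epsilon\le1$. Put $\eta\coloneqq\epsilon/n$. We choose continuous functions $f_1,\dots,f_n\colon\Delta_\cE\to\R$ one after another. They determine the sets of examples
\[
T_0(\mu)\coloneqq\set{(x,b):\ b\mu(x)\ge\eta},\qquad
T_k(\mu)\coloneqq T_{k-1}(\mu)\cup\set{(k,b):\ bf_k(\mu)\ge-1}.
\]
We maintain two properties, for every $\mu\in\Delta_\cE$:
\begin{enumerate}
\item\label{p:safe} The set $T_k(\mu)$ is safe.
\item\label{p:loss} Every $(x,b)\in T_k(\mu)$ satisfies $b\mu(x)>-\eta$.
\end{enumerate}

\noindent\emph{Base case.} The set $T_0(\mu)$ lies in the graph of any concept realizing $\mu$, so it is safe. Property~\ref{p:loss} is immediate.

\medskip
\noindent\emph{Induction step.} Suppose that $f_1,\dots,f_{k-1}$ have been chosen. For $b\in\set{\pm1}$, let
\[
O_b\coloneqq\set{\mu\in\Delta_\cE:\ T_{k-1}(\mu)\cup\set{(k,b)}\text{ is safe, and }b\mu(k)>-\eta}.
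\]
These sets are open. Indeed, the absence of a given example from $T_{k-1}(\mu)$ is expressed by strict inequalities between continuous functions of $\mu$. Hence $T_{k-1}(\nu)\subseteq T_{k-1}(\mu)$ for all $\nu$ near $\mu$, and subsets of safe sets are safe.

The two sets also cover $\Delta_\cE$. If $|\mu(k)|<\eta$, then Lemma~\ref{lem:extension} places $\mu$ in one of them. Otherwise, for $b=\sign\mu(k)$, the example $(k,b)$ is already in $T_0(\mu)$, and so $\mu\in O_b$.

Let $\rho_b(\mu)$ be the distance from $\mu$ to $\Delta_\cE\setminus O_b$, taken to be $1$ if that set is empty. It is positive exactly on $O_b$. Therefore
\[
f_k\coloneqq2\,\frac{\rho_{+1}-\rho_{-1}}{\rho_{+1}+\rho_{-1}}
\]
is well defined and continuous, and $bf_k=-2$ outside $O_b$. Thus $(k,b)$ is added to $T_{k-1}(\mu)$ only when $\mu\in O_b$, which gives Property~\ref{p:loss}. It also gives Property~\ref{p:safe}, even if both labels are added, because a partial concept uses at most one of them. This completes the induction.

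\medskip
\noindent\emph{The cover.} For $c\in\bcube$, define
\[
U_c\coloneqq\bigcup_{t\in[-1,1]}\set{\mu\in\Delta_\cE:\ c(x)\,(f_x(\mu)-t)>0\text{ for all }x\in\cX}.
\]
These sets are open. They cover $\Delta_\cE$, since $t$ can be chosen different from every $f_x(\mu)$. If $\mu\in U_c$, then $c(x)f_x(\mu)>c(x)t\ge-1$ for all $x$, so the graph of $c$ lies in $T_n(\mu)$. Property~\ref{p:safe} now gives $c\in\cE$, and Property~\ref{p:loss} gives $\loss_\mu(c)<n\eta=\epsilon$. Hence $\set{U_c}_{c\in\cE}$ is an $\epsilon$-accurate cover.

\medskip
\noindent\emph{Its order.} Fix $\mu$, and let $S\coloneqq\set{x:|f_x(\mu)|\le1}$. Each point of $S$ has both labels in $T_n(\mu)$. By Property~\ref{p:safe}, $S$ is shattered. By Property~\ref{p:loss}, $|\mu(x)|<\eta\le1/n$ on $S$, so $S\neq\cX$. Thus $|S|\le d$.

Removing the values $f_x(\mu)$ from $[-1,1]$ therefore leaves at most $d+1$ intervals. As $t$ ranges over any one of them, the pattern $(\sign(f_x(\mu)-t))_{x\in\cX}$ is constant. So $\mu$ lies in at most $d+1$ of the sets $U_c$. \qed

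\end{document}
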